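# Identifying Latent Time Series from Spatiotemporal Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gridded measurements are often modeled as spatially weighted sums of a few latent time series, passed through an unknown invertible function at each location. The main theorem of Wang et al. (2025) asserts that such a model determines its spatial factors, and determines its latent series up to permutation and scaling. **The theorem is false as printed**, even for Gaussian kernels and Gaussian latents, so we prove a sharp corrected version instead. Under a range condition that the original proof uses without stating, the latents are determined up to an affine map. Our proof takes one linear relation among $D+1$ locations, where $D$ is the latent dimension, and differentiates it once. When the latent range contains the origin, we show that the full printed conclusion holds if and only if the nonlinearities satisfy a calibration condition there. For Gaussian kernels, the latents are determined up to permutation, scaling and shift without any calibration.

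## 1 Introduction

Climate and neural recordings consist of many correlated time series indexed by location. One way to find causal relations in such data is to explain them by a few latent series and search for a graph among those. The graph is meaningful only if the data determine the latent series.

Wang et al. (2025) address this question for their method SPACY. Their main theorem (Theorem 2, "Identifiability of General SFPs") allows an unknown nonlinearity at each location. Its proof removes the noise by Fourier transform and builds a change of latent coordinates from each generic $D$-tuple of locations. It then differentiates the log-determinant of the Jacobian and perturbs one location, to show that certain second derivatives vanish.

The next step is invalid. A function with zero second derivative has constant slope, but the proof also takes this slope to be the same at different locations. Section 5 gives models that satisfy every printed hypothesis and violate the conclusion. The printed statement therefore has no proof. We determine what does hold, by an argument much shorter than the original (Table 1).

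| | Wang et al. (2025) | Lyu & Fu (2022) | Theorem 1 below |
|---|---|---|---|
| Mixing weights | analytic | randomly drawn | analytic |
| Locations used | a continuum | finitely many | $D+1$ |
| Derivatives taken | two | two | one |
| Noise removal | Fourier transform | noiseless model | taking means |
| Main step | perturbing a log-determinant | Kruskal rank bound | separating variables |

*Table 1: Arguments that remove unknown pointwise nonlinearities.*

This paper makes three contributions.

1. We give a short proof of affine identifiability (Theorem 1). From it we derive a necessary and sufficient condition for the full conclusion of Wang et al. (Theorem 2).
2. For Gaussian radial basis functions (RBFs), we identify the individual latent series without that condition (Theorem 3).
3. We refute the printed statement and show that neither the range condition nor the calibration can be dropped (Section 5).

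## 2 Related Work

**Spatiotemporal Causal Discovery.** The model and the notion of identifiability come from Wang et al. (2025). So do two ideas that we keep: using analyticity to find locations in general position, and using linear independence to match factors. Their linear theorem (their Theorem 1) is unaffected by our counterexamples. We know of no earlier correction or alternative proof of their nonlinear theorem.

**Post-Nonlinear Mixtures.** At finitely many locations, the model is a post-nonlinear mixture (Taleb & Jutten, 1999). Yang et al. (2020) and Lyu & Fu (2020, 2022) remove the nonlinearities by turning a linear relation among sensors into a functional equation, and we use that idea. The closest result is Theorem 1 of Lyu & Fu (2022). It assumes a randomly drawn mixing matrix and two derivatives, and it constrains the relation to have no zero coefficient. We use exactly $D+1$ well-chosen locations. The coefficients are then automatically nonzero, and one derivative suffices.

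**Functional Equations and Calibration.** The equation we reach is Pexider's, and solving it by differentiation is classical (Aczél, 1966). Radó & Baker (1987) treat restricted domains. Yang et al. (2020) observe that unknown nonlinearities can absorb a gain at each sensor, which is the mechanism behind our first two counterexamples. Eldar et al. (2017) study an analogous ambiguity between gains and frequencies in spectral estimation. Our proofs invoke none of these results.

## 3 Spatial Factor Processes

**Preliminaries.** The spatial domain is $\mathcal G=(0,1)^K$. A diffeomorphism is a $C^1$ bijection of $\mathbb R$ with a $C^1$ inverse, so its derivative never vanishes. The letter $P$ denotes a permutation matrix, and $S$ an invertible diagonal matrix.

**Definition 1 (Spatial Factor Process).** A *spatial factor process* (SFP) is given by
$$X^{(t)}(\ell)=g_\ell\big(\mathbf F_\ell^\top Z^{(t)}\big)+\varepsilon^{(t)}_\ell,\qquad \ell\in\mathcal G,\ t\in[T].\tag{1}$$
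The latents $Z^{(t)}$ are random vectors in $\mathbb R^D$. The vector $\mathbf F_\ell=(F_1(\ell),\dots,F_D(\ell))^\top$ lists the values of linearly independent *factors* $\mathcal F=\{F_1,\dots,F_D\}$. The maps $g_\ell:\mathbb R\to\mathbb R$ are the *links*. The noise has mean zero and is independent of the latents.

**Definition 2 (Equivalent SFPs).** Take two SFPs on one probability space, with the same $D$ and the same noise laws, and mark the second by hats. They are *equivalent* if, for every $\ell$ and $t$, the law of $X^{(t)}(\ell)$ given $Z^{(t)}$ almost surely equals the law of $\widehat X^{(t)}(\ell)$ given $\widehat Z^{(t)}$.

**Problem Setting.** The printed theorem concerns two equivalent SFPs and assumes that:

- all links are diffeomorphisms;
- all factors are real analytic and belong to one linearly independent family;
- no latent series is identically zero;
- the characteristic functions of the noise are nonzero almost everywhere.

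Its conclusion is that, for some $P$ and $S$,
$$\widehat Z^{(t)}=PS\,Z^{(t)}\ \text{ for all }t,\qquad\text{and}\qquad\widehat{\mathcal F}=\mathcal F.\tag{$\star$}$$
Here and below, equalities of random vectors are understood almost surely.

## 4 Identifiability Analysis

Write $h_\ell=\widehat g_\ell^{-1}\circ g_\ell$. We first describe how any two equivalent models are related.

**Theorem 1 (Affine Identifiability of SFPs).** *Let two equivalent SFPs satisfy the following conditions.*

1. ***Diffeomorphisms:*** *every $g_\ell$ and $\widehat g_\ell$ is a diffeomorphism.*
2. ***Analytic factors:*** *$F_1,\dots,F_D$ are real analytic.*
3. ***Latent range:*** *$D\ge2$, and the union of the supports of the $Z^{(t)}$ is the closure $\overline U$ of a nonempty connected open set $U\subseteq\mathbb R^D$.*

*Then there are an invertible matrix $A$ and a vector $b$ such that*
$$\widehat Z^{(t)}=AZ^{(t)}+b\quad\text{for all }t.\tag{2}$$
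*Moreover, for all $\ell\in\mathcal G$ and $z\in\overline U$,*
$$\widehat{\mathbf F}_\ell^\top(Az+b)=h_\ell(\mathbf F_\ell^\top z),\qquad A^\top\widehat{\mathbf F}_\ell=h_\ell'(\mathbf F_\ell^\top z)\,\mathbf F_\ell.\tag{3}$$

Condition 3 is absent from the printed statement, but the printed proof uses a stronger form of it. That proof picks two distinct latent coordinates and lets the latent vector of one model range over all of $\mathbb R^D$. Since the printed hypotheses are symmetric, it does not matter which model this is. The condition allows instantaneous effects and requires no sparsity or nonstationarity.

Theorem 1 has a converse. Suppose that $A$ is invertible and $A^\top\widehat{\mathbf F}_\ell=c(\ell)\mathbf F_\ell$ for a nowhere-zero *gain* $c$. Then, for any $b$, the latents (2) and the links
$$\widehat g_\ell(y)=g_\ell\big((y-\widehat{\mathbf F}_\ell^\top b)/c(\ell)\big)\tag{4}$$
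give an equivalent SFP, as substitution in (1) shows. The printed theorem overlooks the gain $c$ and the shift $b$. The next result says that, for $0\in\overline U$, these are the only obstacles.

**Theorem 2 (Identifiability of General SFPs).** *Assume the conditions of Theorem 1, with $0\in\overline U$. Let $\mathcal F$ and $\widehat{\mathcal F}$ lie in one linearly independent family. Then $(\star)$ holds if and only if there is a constant $\kappa$ such that*
$$g_\ell(0)=\widehat g_\ell(0)\quad\text{and}\quad g_\ell'(0)=\kappa\,\widehat g_\ell'(0)\qquad\text{whenever }\mathbf F_\ell\ne0.\tag{C}$$

For example, (C) holds if all links are normalized to have value $0$ and slope $1$ at the origin. The links remain unknown and may differ between locations.

For Gaussian kernels, the latent series can be separated without any normalization.

**Theorem 3 (Identifiability with RBF Factors).** *Assume the conditions of Theorem 1. Let each factor of both models have the form $\exp\big(-\tfrac12(\ell-\rho)^\top\Sigma^{-1}(\ell-\rho)\big)$, with its own center $\rho$ and positive definite matrix $\Sigma$. Then, for some $P$, $S$ and $b$,*
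$$\widehat Z^{(t)}=PS\,Z^{(t)}+b\quad\text{for all }t.$$
*After relabeling, each $\widehat F_d$ is a constant multiple of $e^rF_d$, where $r$ is a polynomial of degree at most two that does not depend on $d$.*

Appendix A contains the complete proofs.

**Applicability to finite grids.** The proof of (2) needs equivalence at only $D+1$ locations, chosen so that any $D$ of their vectors $\mathbf F_\ell$ are linearly independent. Hence (2) holds on every finite grid that contains such locations. Theorems 2 and 3 use the whole domain.

**Recovery of the causal graph.** Permuting, rescaling and shifting coordinates turns an additive noise model into another one with the same graph, up to relabeling. Theorem 3 therefore supplies what the graph-recovery step of SPACY needs for Euclidean RBFs, whether isotropic or not. It does not cover the Haversine kernels of their climate experiment. It also does not determine where the spatial modes are, as Example 1 shows.

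## 5 Counterexamples

In each example the two models share standard normal noise and produce identical observations. All the printed hypotheses hold.

### 5.1 The Printed Statement

Let $D\ge2$, let each $Z^{(t)}$ be standard normal in $\mathbb R^D$, and let $g_\ell$ be the identity. Condition 3 then holds as well, with $U=\mathbb R^D$.

**Example 1 (RBF centers can move).** Take $K=2$, write $\ell=(u,v)$, and set
$$F_d=e^{-(u-\frac d{D+1})^2-(v-\frac13)^2},\qquad \widehat F_d=e^{-(u-\frac d{D+1})^2-(v-\frac23)^2}.$$
These $2D$ kernels are linearly independent by Lemma 3. We have $\widehat{\mathbf F}_\ell=c(\ell)\mathbf F_\ell$ with $c(\ell)=e^{(2v-1)/3}$. Put $\widehat Z^{(t)}=Z^{(t)}$ and $\widehat g_\ell(y)=y/c(\ell)$. The observations agree, but $\mathcal F$ and $\widehat{\mathcal F}$ are disjoint.

Here $h_\ell(y)=c(\ell)y$ has zero second derivative and a slope that varies with $\ell$. The printed proof fails where it replaces such a slope by a single constant $c_0$.

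**Example 2 (Every affine map can occur).** Fix any invertible $A$ and any $b$. With $u$ the first coordinate of $\ell$, set
$$\mathbf F_\ell=(1,u,\dots,u^{D-1})^\top,\qquad\widehat{\mathbf F}_\ell=u^D(A^\top)^{-1}\mathbf F_\ell.$$
The $2D$ factors form a basis of the polynomials in $u$ of degree less than $2D$, so they are an analytic, linearly independent family. Formula (4) with $c(\ell)=u^D$ gives an equivalent model with $\widehat Z^{(t)}=AZ^{(t)}+b$. Thus the latent half of $(\star)$ also fails, and (2) cannot be improved for general analytic factors.

### 5.2 The Latent Range

**Example 3 (Calibration alone is not enough).** Give both models the same RBF factors, and let $m_\ell=\sum_dF_d(\ell)>0$. Choose a diffeomorphism $\phi$ with $\phi(s)=s$ on $[-1,1]$ and $\phi(s)=s+1$ on $[2,3]$. Set
$$g_\ell(y)=m_\ell\,\phi(y/m_\ell),\qquad\widehat g_\ell(y)=y,\qquad\widehat Z_d^{(t)}=\phi\big(Z_d^{(t)}\big).$$
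Condition (C) holds with $\kappa=1$. Since $\mathbf F_\ell^\top z/m_\ell$ is a convex combination of the coordinates of $z$, the observations agree in both of the following cases:

- $Z^{(t)}$ is a standard normal multiple of $(1,\dots,1)^\top$;
- $Z^{(t)}$ is uniform on $(-1,1)^D\cup(2,3)^D$.

In neither case is $\widehat Z^{(t)}$ an affine function of $Z^{(t)}$. With $D=1$, the first case shows that $D\ge2$ cannot be dropped. With $D\ge2$, it shows the same for openness of $U$. The second case does so for connectedness.

## 6 Conclusion

One location beyond the latent dimension forces two equivalent models to have affinely related latents. The remaining ambiguity comes from a spatial gain and a shift. Calibrating the links is exactly what restores the conclusion of Wang et al. Without calibration, Gaussian kernels still determine the individual latent series, though not the kernel centers.

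## Appendix A: Theory

Beyond calculus and linear algebra, we use only the identity theorem: a real analytic function on a connected open set that vanishes on a nonempty open subset vanishes everywhere (Krantz & Parks, 2002).

### A.1 Affine Identifiability

**Lemma 1 (Denoising).** *For equivalent SFPs with invertible links, and for all $\ell$ and $t$,*
$$\widehat{\mathbf F}_\ell^\top\widehat Z^{(t)}=h_\ell\big(\mathbf F_\ell^\top Z^{(t)}\big).\tag{5}$$

*Proof.* The two conditional laws agree, so their means $g_\ell(\mathbf F_\ell^\top Z^{(t)})$ and $\widehat g_\ell(\widehat{\mathbf F}_\ell^\top\widehat Z^{(t)})$ agree. Apply $\widehat g_\ell^{-1}$. ∎

**Lemma 2 (General Position).** *If $F_1,\dots,F_D$ are analytic and linearly independent, then no finite union of proper subspaces of $\mathbb R^D$ contains every $\mathbf F_\ell$.*

*Proof.* For each subspace, take a nonzero vector $w$ orthogonal to it. The analytic function $\ell\mapsto w^\top\mathbf F_\ell$ is not identically zero, so it is nonzero on a dense open subset of $\mathcal G$. Finitely many dense open sets have a common point. ∎

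By the definition of support, each $Z^{(t)}$ lies in $\overline U$ almost surely. Also, two continuous functions that agree almost surely at every $Z^{(t)}$ agree on all of $\overline U$. We use both facts below.

**Proof of Theorem 1.** By Lemma 2, the vectors $\mathbf F_\ell$ span $\mathbb R^D$. Choose a basis $\mathbf F_{\ell_1},\dots,\mathbf F_{\ell_D}$. By Lemma 2 again, some $\mathbf F_{\ell_0}$ avoids the coordinate hyperplanes of this basis:
$$\mathbf F_{\ell_0}=\sum_{i=1}^Da_i\mathbf F_{\ell_i},\qquad\text{with every }a_i\ne0.$$
Let $M$ and $\widehat M$ have rows $\mathbf F_{\ell_i}^\top$ and $\widehat{\mathbf F}_{\ell_i}^\top$ respectively, for $1\le i\le D$. Write $h_i=h_{\ell_i}$ and $H(y)=(h_1(y_1),\dots,h_D(y_D))^\top$. By (5),
$$\widehat M\widehat Z^{(t)}=H(MZ^{(t)}).\tag{6}$$

Any $D+1$ vectors in $\mathbb R^D$ are dependent, so take any nontrivial relation $\beta_0\widehat{\mathbf F}_{\ell_0}=\sum_{i=1}^D\beta_i\widehat{\mathbf F}_{\ell_i}$. Taking its inner product with $\widehat Z^{(t)}$ and using (5) gives
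$$\beta_0\,h_0(a^\top y)=\sum_{i=1}^D\beta_i\,h_i(y_i)$$
at $y=MZ^{(t)}$, and hence throughout the connected open set $V=MU$. Differentiate in $y_i$:
$$\beta_0\,a_i\,h_0'(a^\top y)=\beta_i\,h_i'(y_i),\qquad y\in V,\ 1\le i\le D.\tag{7}$$

The $a_i$ and the derivatives are nonzero. So if one of $\beta_0,\dots,\beta_D$ vanished, all would, and therefore none does. In particular, no nontrivial relation has $\beta_0=0$, which means that $\widehat M$ is invertible.

By (7) with $i=1$ and $i=2$, the function $h_0'(a^\top y)$ depends only on $y_1$, and also only on $y_2$. It is therefore constant on each open box in $V$, and so constant on $V$ by connectedness. Then (7) makes every $h_i'(y_i)$ a nonzero constant on $V$. Thus $H$ agrees with an invertible affine map on $V$, and by continuity on $\overline V$. Now (6) gives (2).

Substituting (2) into (5) gives the first identity of (3) on $\overline U$. Its gradient in $z$ gives the second identity on $U$, and by continuity on $\overline U$. ∎

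### A.2 General Identifiability

**Proof of Theorem 2.** By the chain rule, (C) says that $h_\ell(0)=0$ and $h_\ell'(0)=\kappa$ whenever $\mathbf F_\ell\ne0$. At $z=0$, the identities (3) read
$$\widehat{\mathbf F}_\ell^\top b=h_\ell(0),\qquad A^\top\widehat{\mathbf F}_\ell=h_\ell'(0)\,\mathbf F_\ell.\tag{8}$$
In particular, $\widehat{\mathbf F}_\ell=0$ wherever $\mathbf F_\ell=0$.

Assume (C). Then $\kappa\ne0$, and for every $\ell$ we have $\widehat{\mathbf F}_\ell^\top b=0$ and $A^\top\widehat{\mathbf F}_\ell=\kappa\mathbf F_\ell$. The first identity forces $b=0$. The second puts each $F_d$ in the span of $\widehat{\mathcal F}$, which within a linearly independent family is possible only if $F_d\in\widehat{\mathcal F}$. Hence $\widehat{\mathcal F}=\mathcal F$, say $\widehat{\mathbf F}_\ell=P\mathbf F_\ell$. The $\mathbf F_\ell$ span $\mathbb R^D$, so $A^\top P=\kappa I$, that is, $A=\kappa P$. This proves $(\star)$ with $S=\kappa I$.

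Conversely, assume $(\star)$. Then $Az+b=PSz$ on $\overline U$, so $b=0$, and (8) gives $h_\ell(0)=0$. Also $\widehat{\mathbf F}_\ell=P'\mathbf F_\ell$ for some permutation matrix $P'$. By (8), every $\mathbf F_\ell$ lies in one of the finitely many real eigenspaces of $A^\top P'$. By Lemma 2, one of these is all of $\mathbb R^D$, so $A^\top P'=\kappa I$ for some $\kappa$. Hence $h_\ell'(0)=\kappa$ whenever $\mathbf F_\ell\ne0$. ∎

### A.3 Identifiability with RBF Factors

Let $\mathcal Q$ be the vector space of real polynomials on $\mathbb R^K$ with degree at most two and zero constant term. The next fact is standard.

**Lemma 3 (Independence of Exponentials).** *The functions $e^q$, for $q\in\mathcal Q$, are linearly independent on $\mathcal G$.*

*Proof.* Suppose that a nonempty finite sum $\sum_k\alpha_ke^{q_k}$ vanishes on $\mathcal G$, with distinct $q_k$ and nonzero $\alpha_k$. By the identity theorem, it vanishes on $\mathbb R^K$. Choose $x$ at which the values $q_k(x)$ are distinct. For $j\ne k$, the polynomial $s\mapsto q_j(sx)-q_k(sx)$ vanishes at $0$ but not at $1$, so it tends to $+\infty$ or $-\infty$ as $s\to\infty$. One exponential therefore dominates all the others along this ray. Dividing by it and taking the limit shows that its coefficient is zero, a contradiction. ∎

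**Proof of Theorem 3.** Each kernel is a positive multiple of $e^q$ for some $q\in\mathcal Q$. Absorbing these multiples into the latents only multiplies $A$ on each side by an invertible diagonal matrix. We may therefore take $F_d=e^{q_d}$ and $\widehat F_d=e^{\widehat q_d}$. By linear independence, the $q_d$ are distinct, and so are the $\widehat q_d$.

Fix $z\in U$ and put $c(\ell)=h_\ell'(\mathbf F_\ell^\top z)$, which is never zero. By (3),
$$c\,e^{q_d}=\sum_{j=1}^DA_{jd}\,e^{\widehat q_j},\qquad1\le d\le D.\tag{9}$$
The case $d=1$ shows that $c=\sum_{r\in R}\alpha_re^r$ for a finite nonempty set $R\subset\mathcal Q$, with every $\alpha_r\ne0$. Substitute this into (9) and compare coefficients by Lemma 3. For each $r\in R$, the $D$ distinct polynomials $r+q_1,\dots,r+q_D$ must lie in $\{\widehat q_1,\dots,\widehat q_D\}$, so they exhaust that set. Summing them gives
$$r=\frac1D\Big(\sum_{j=1}^D\widehat q_j-\sum_{d=1}^Dq_d\Big).$$
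Hence $R$ has a single element $r$, and $\widehat q_{\pi(d)}=r+q_d$ for some permutation $\pi$. By (9) and Lemma 3, the only nonzero entry in column $d$ of $A$ is in row $\pi(d)$. Thus $A=PS$ and $\widehat F_{\pi(d)}=e^rF_d$. ∎
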